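\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{prb}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[How Many Distances Determine a Gaussian Mixture]{About $k+k^3\sigma$ Sampled Distances are Necessary and Sufficient to Recover the Shape of a Random Mixture of $k$ Narrow Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be an equally weighted mixture of $k$ Gaussians in $\RR^d$, $d\ge2$, with covariance $\sigma^2I$ and independent standard normal means. For large $k$, the law of the distance between two samples of $\rho$ is known to determine $\rho$ up to a rigid motion. We ask how many such distances have to be observed. Put $\sigma=k^{-\alpha}$. For $\alpha>1$ we show that the answer is $(k+k^3\sigma)k^{o(1)}$. Above this threshold the total variation error can be made to tend to $0$, and below it the error of every estimator tends to $1$. Thus it is enough to sample a vanishing fraction of the pairs of components, even when a typical observation could have come from polynomially many pairs. For $1/d<\alpha<1$ the answer is exponential in a power of $k$, and we determine that power within a factor of three.
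\end{abstract}
\maketitle

\section{Introduction}

Boutin and Kemper \cite{BK} proved that $k\ge d+2$ generic points of $\RR^d$ can be recovered, up to a rigid motion, from their unlabeled pairwise distances. Boutin, King and Walther \cite{BKW} pointed out that this recovery is ill-conditioned. They modeled noisy points by a Gaussian mixture, and showed that a generic mixture of standard Gaussians is determined by the law of the distance between two of its samples. Their proof extracts all the distances between the means from the moments of this law, so it needs the law exactly. An observer has only finitely many draws from it. This paper is about how many are needed.

Suppose that the means are spread over a region of unit size and that each Gaussian has width $\sigma$. To see each distance between means one needs about $k^2$ draws, and the distances blur into one another once $\sigma\gg k^{-2}$. Neither of these turns out to be the real limit. For $\sigma\gg k^{-2}$, a window of length $\sigma$ holds about $k^2\sigma$ distances, so the density of the observations has relative fluctuations of size $(k^2\sigma)^{-1/2}$. One draw then carries about $1/(k^2\sigma)$ units of information, and locating $k$ points should take at least $k+k^3\sigma$ draws. We prove that, for normally distributed means and $\sigma$ below $1/k$ by a power of $k$, this count gives the exact exponent in every dimension $d\ge2$. For wider Gaussians the required number is no longer polynomial.

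Without noise, Gortler, Theran and Thurston \cite{GTT} showed that the unlabeled edge lengths of a globally rigid graph determine a generic configuration. By \cite{LNPR}, on the order of $k\log k$ random exact distances are therefore enough. That argument is algebraic and gives no error tolerance. On the line, Connelly, Gortler and Theran \cite{CGT} tolerate exponentially small relative errors, and Huang and Dokmani\'c \cite{HD} give a locally convergent method that uses all the distances. Edidin and Suresh \cite{ES} describe the noisy problem in $\RR^d$ as largely unresolved. We know of no earlier bound on the number of noisy distances required. A special case of our result is that $k^{1+o(1)}$ of them suffice at noise level $k^{-2}$.

Our proof begins with long distances, as in the backtracking method of \cite{SSL}, and grows a rigid core, as in \cite{DGGJB}. The core is bipartite, and its rigidity is a stable form of the connection with quadrics found by Bolker and Roth \cite{BR}. Further points are detected by summing the data over many known points, in the manner of the superposition methods of crystallography \cite{Bu}. We compare the true configuration with a second one drawn from the posterior, a standard device in statistical physics \cite{ZK}. The main step is to evaluate one double sum, over points of both configurations, in its two orders. This carries their agreement from one region to another without any analysis of how errors propagate.

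\section{Problem Statement}

Fix $d\ge2$ and $\alpha>0$, let $k\to\infty$, and put $\sigma=k^{-\alpha}$. Let $f$ be the standard normal density on $\RR^d$, and let $X=(\mu_1,\dots,\mu_k)$ consist of independent points with density $f$. Set
\[
\rho_X(x)=\frac1k\sum_{i=1}^k\sigma^{-d}f\Big(\frac{x-\mu_i}{\sigma}\Big).
\]
After rescaling by $1/\sigma$, this is the equally weighted mixture of \cite{BKW}. Let $r_X$ be the density of $|x_1-x_2|$, for independent samples $x_1,x_2$ of $\rho_X$. Given $X$, we observe independent draws $D=(D_1,\dots,D_n)$ from $r_X$.

An \emph{estimator} is a possibly randomized rule that turns $D$ into a probability density $\hat\rho$ on $\RR^d$. It may depend on $k$, $d$ and $\sigma$. Its error is the total variation distance modulo the Euclidean group,
\[
\delta(\rho_X,\hat\rho)=\inf_{g\in E(d)}\frac12\int|\rho_{gX}-\hat\rho|\in[0,1].
\]
We call the shape \emph{recoverable} if this error tends to $0$ in probability for some estimator, and \emph{hidden} if it tends to $1$ in probability for every estimator.

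\begin{prb}
For which $n$ is the shape of $\rho_X$ recoverable, and for which is it hidden?
\end{prb}

If $\alpha<1/d$, then $\rho_X$ is a consistent kernel estimate of $f$ and there is nothing to recover.

Throughout, $\ell=\log k$, $w=\ell\sigma$, and $Z$ has density $f$. The numbers $d_{ij}=|\mu_i-\mu_j|$, $i<j$, are the \emph{distances of $X$}. Positive constants $C,c$ depend only on $d$ and the fixed exponents, and may change between occurrences. We write $\eps$ for $k^{-c}$, with the same convention, and $U\lesssim V$ for $|U|\le e^{C\sqrt\ell}V$. A quantity is \emph{negligible} if it is eventually smaller than every power of $1/k$.

Two facts will be used often. First, if $\xi_i$ are independent, $|\xi_i|\le A$ and $\sum\EE|\xi_i|\le S$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Big|\sum(\xi_i-\EE\xi_i)\Big|\le C\big(\sqrt{AS\tau}+A\tau\big)
\quad\text{with probability at least }1-2e^{-\tau}.
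\end{equation}
Unless stated otherwise we take $\tau=\ell^2$. Then $\sum\xi_i\lesssim S+A$, and the failure probability remains negligible after a union bound over a net of $k^C$ parameter values. Second,
\begin{equation}\label{sphere}
\text{the density of }|v+sZ|\text{ is at most }C/s,\quad\text{for all }v\in\RR^d,\ s>0.
\end{equation}
Indeed, apply the divergence theorem outside a sphere to $f$ times the radial unit field. This bounds the integral of $f$ over the sphere by $\int|\nabla f|$.

\section{The Case of Narrow Gaussians and Many Distances}

\begin{theorem}\label{thm:upper}
Let $\alpha>1$ and $\beta>\max(1,3-\alpha)$. Then the shape of $\rho_X$ is recoverable from $n=\lceil k^\beta\rceil$ distances.
\end{theorem}

\begin{proof}
By discarding observations we may assume $\beta<2$. Choose $\theta$ with $2-\beta<\theta<\min(1,\alpha/2)$, and put $q=n/k^2$ and $m=k^\theta$. For some $\kappa>0$,
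\begin{equation}\label{param}
k\sigma\le k\sigma/q\le k^{-4\kappa},\qquad 1/(qm)\le k^{-4\kappa},\qquad m^2\sigma\le k^{-4\kappa}.
\end{equation}
The number of means near a point $p$, and the number of distances within $\sigma$ of a number $r$, are governed by
\[
m(p)=ke^{-|p|^2/2},\qquad N(r)=1+k^2\sigma e^{-r^2/4}.
\]
Fix $p_0$ with $m(p_0)=m$. Put $R=|p_0|=\sqrt{2(1-\theta)\ell}$ and $J=[2R-3,2R+3]$. By \eqref{param}, $N(r)\lesssim1$ on $J$.

Let $\chi$ be the probability density proportional to $(1-|y|)_+$, and define
\[
\nu_{X,p}=\sum_{i}\frac{\chi(\mu_i-p)}{kf(\mu_i)}\,\delta_{\mu_i},
\qquad
u_X(x)=\min\big(1,\dist(x,X)^2/\sigma^2\big).
\]
The measure $\nu_{X,p}$ lives on the means in the ball $B(p,1)$. For $|p|\le C\sqrt\ell$ its atoms have mass $\lesssim1/m(p)$. Next let
\[
\psi(t)=3^{3/2}(1-t^2)e^{-t^2/2},\qquad
\Psi(t)=\EE\,\psi(t+\sqrt2Z_1)=(1-t^2/3)e^{-t^2/6}.
\]
Then $\int\Psi=0$ and
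\begin{equation}\label{peak}
c\min(1,t^2)\le1-\Psi(t)\le C\min(1,t^2).
\end{equation}
We shall compare the two functions
\[
G(r)=\frac1{2q}\sum_{s=1}^n\psi\Big(\frac{D_s-r}\sigma\Big),\qquad
F_X(r)=\sum_{i<j}\Psi\Big(\frac{d_{ij}-r}\sigma\Big).
\]

Our estimator draws a configuration $Y$ from the conditional law of $X$ given $D$, and returns $\rho_Y$. The pair $(Y,D)$ has the same law as $(X,D)$. So, with probability tending to $1$, the conclusions of Lemmas \ref{lem:typical} and \ref{lem:focus} below hold for both $X$ and $Y$, \emph{with the same function $G$}. We work on this event. The letters (a)--(g) refer to Lemma \ref{lem:typical}.

\medskip\noindent\emph{Step 1: matching long distances.}
Let $\cA,\cB\subset Y$ be the supports of $\nu=\nu_{Y,-p_0}$ and $\nu'=\nu_{Y,p_0}$. In Steps 1--3, mass refers to $\nu$, $\nu'$ or their product. Since $u_Y=0$ on $\cB$, Lemma \ref{lem:focus}(i) for $Y$ gives $\iint G(|a-b|)\,d\nu\,d\nu'=1+O(\eps)$. By Lemma \ref{lem:focus}(ii) for $X$, and (e),
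\[
\iint\big(1-F_X(|a-b|)\big)\,d\nu(a)\,d\nu'(b)=O(\eps).
\]
Call a distance in $J$ \emph{crowded} if another distance of the same configuration lies within $2w$ of it. Discard $(a,b)$ if $|a-b|$ is crowded in $Y$ or lies within $w$ of a crowded distance of $X$. By (c) and (d) the discarded pairs have mass at most $\eps$, and $F_X\lesssim1$ on $J$. For a remaining pair, $F_X(|a-b|)=\Psi(t)$ up to a negligible error, where $t\sigma$ is the gap between $|a-b|$ and the nearest distance of $X$.

Now use \eqref{peak} and Markov's inequality. We obtain $c_1>0$, a set $\cE\subset\cA\times\cB$ whose complement has mass at most $k^{-c_1}$, and a map $e$ from $\cE$ to the edges of the complete graph on $\{1,\dots,k\}$, such that
\begin{equation}\label{match}
\big|\,|a-b|-d_{e(a,b)}\big|\le k^{-c_1}\sigma .
\end{equation}
The map $e$ is injective, because the crowded distances of $Y$ were discarded.

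\medskip\noindent\emph{Step 2: matching points.}
With $C_0,C_1$ as in Lemma \ref{lem:typical}, put $L'=C_1+d+1$ and $L=C_0^2+C_0L'$. A \emph{frame} in $\cB$ is a set of $L$ points with two properties: any $d+1$ of them span a simplex of volume at least $1/\ell$, and each of them is paired in $\cE$ with all of $\cA$ except for mass at most $k^{-c_1/2}$. Frames in $\cA$ are defined symmetrically. Every subset of mass at least $c$ contains a frame. Indeed, by (e) for affine functions and Markov's inequality, $L$ random points of it form a frame with probability $1-o(1)$.

We claim that, given a frame $\cB_0$, \emph{the set $\cA$ splits into a part of mass at most $\eps$ and boundedly many classes, such that each class, together with some $L'$ points of $\cB_0$, is carried by one rigid motion to within $\eps\sigma$ of $X$.}

Keep only those $a$ that are paired in $\cE$ with all of $\cB_0$. Each has $L$ edges $e(a,b)$, $b\in\cB_0$. Select such points one by one, as long as one can be found whose edges cover more than $C_0$ new vertices. By (g), this stops after fewer than $L$ choices. Let $V$ be the set of covered vertices, so $|V|\le2L^2$. The edges of any $a$ now have at most $C_0$ endpoints outside $V$.

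Since $e$ is injective, only boundedly many $a$ have an edge inside $V$. Discard them. Every other $a$ has at least $L-C_0^2=C_0L'$ edges with exactly one endpoint in $V$. Hence there are a vertex $i(a)$, a set $\cB_1\subset\cB_0$ of size $L'$, and a map $j:\cB_1\to V$ with
\[
e(a,b)=\{i(a),j(b)\}\qquad\text{for all }b\in\cB_1.
\]
Group the points $a$ according to $(\cB_1,j)$. This gives boundedly many classes. Discard those of mass less than $k^{-c_2}$, for a small $c_2>0$. By (e) and \eqref{match}, Lemma \ref{lem:rigid} below applies to each remaining class and its set $\cB_1$, with $a'=\mu_{i(a)}$, $b'=\mu_{j(b)}$ and $K=k^{3c_2}$. The resulting error $K^Ck^{-c_1}\sigma$ is at most $\eps\sigma$ if $c_2$ is small enough. This proves the claim, and the same holds with $\cA$ and $\cB$ exchanged.

\medskip\noindent\emph{Step 3: a single rigid motion.}
Apply the claim to any frame in $\cB$. Let $\cA_1$ be a class of mass at least $c$, and let $g$ be its motion. Then apply the claim to a frame inside $\cA_1$, and let $g'$ be the motion of any one of the resulting classes in $\cB$.

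Both $g$ and $g'$ carry certain $L'$ points of this frame to within $\eps\sigma$ of $X$. By (a), each motion carries distinct points near distinct means. By (f), applied to $g'g^{-1}$, at least $d+1$ of the points are carried near the same mean by both motions. These points span a simplex of volume at least $1/\ell$, so $|gx-g'x|\le\eps\sigma$ on $B(0,\ell)$. Thus $g$ itself serves for every class in $\cB$, and
\begin{equation}\label{seed}
\int u_X(gb)\,d\nu_{Y,p_0}(b)\le\eps .
\end{equation}

Each of the balls $B(g(\pm p_0),2)$ therefore contains at least $e^{-C\sqrt\ell}m$ means of $X$. By (b), $|g(\pm p_0)|^2\le R^2+C\sqrt\ell$. These two squares add up to $2R^2+2|g(0)|^2$, so
\begin{equation}\label{centre}
|g(0)|\le C\ell^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: spreading the agreement.}
Put
\[
\Gamma_Y(p)=\int u_X(gb)\,d\nu_{Y,p}(b),\qquad
\Gamma_X(p)=\int u_Y(g^{-1}a)\,d\nu_{X,gp}(a).
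\]
Call $p,p'\in B(0,R)$ \emph{linked} if $|p-p'|\ge3$ and $\max(|p|,|p'|)^2/2\le|p-p'|^2/4+\kappa\ell$. For linked points consider
\[
W=\iint G(|a-gb|)\,d\nu_{X,gp'}(a)\,d\nu_{Y,p}(b).
\]
By \eqref{centre}, the pairs $(gp',gb)$ and $(p,g^{-1}a)$ that occur are admissible in the sense of Lemma \ref{lem:focus}. Integrate first in $a$ and apply part (i) of that lemma to $X$. Then integrate first in $b$ and apply it to $Y$. This gives
\[
\frac c\ell\,\Gamma-\eps\le1-W\le C\,\Gamma+\eps
\qquad\text{both for }\Gamma=\Gamma_Y(p)\text{ and for }\Gamma=\Gamma_X(p').
\]
So if one of $\Gamma_Y(p)$, $\Gamma_X(p')$ is at most $\eps$, then so is the other.

Let $p_j=(-1/2)^jp_0$. Consecutive points are linked, since $9/16>1/2$. Starting from \eqref{seed}, we get $\Gamma_Y(p_j)\le\eps$ for each fixed even $j$. Fix an even $j$ with $|p_j|^2\le\kappa\ell$. Then $p_j$ is linked to every $p'$ with $|p'|\le|p_j|/2$, so $\Gamma_X(p')\le\eps$ uniformly for these $p'$.

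By \eqref{centre}, at most $\ell^C$ of the balls $B(gp',1/2)$ suffice to cover $B(0,|p_j|/3)$. In such a ball the atoms of $\nu_{X,gp'}$ have mass at least $c/k$. Since $|p_j|\to\infty$, the fraction of means outside $B(0,|p_j|/3)$ tends to $0$ in probability. Hence so does $k^{-1}\sum_iu_Y(g^{-1}\mu_i)$. Thus all but $o(k)$ means of $X$ lie within $o(\sigma)$ of points of $gY$, and these points are distinct by (a). It follows that $\delta(\rho_X,\rho_Y)\to0$ in probability.
\end{proof}

\begin{rmk}
The theorem limits the ill-conditioning discussed in \cite{BKW}. Let $\eta_k\to0$ slowly, and let $\Omega_k$ be the set of $X$ for which our estimator has error at most $\eta_k$ with probability at least $0.9$. Then $\PP(\Omega_k)\to1$. If $X,X'\in\Omega_k$ and $\int|r_X-r_{X'}|\le1/n$, their observations can be coupled to agree with probability at least $1/2$. Hence $\delta(\rho_X,\rho_{X'})\le2\eta_k$.
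\end{rmk}

The next two lemmas use the notation of the preceding proof.

\begin{lemma}\label{lem:typical}
There are integers $C_0,C_1$ such that, with probability tending to $1$, the configuration $X$ has the following properties. We then call it \emph{typical}.
\begin{enumerate}[\upshape(a)]
\item All $|\mu_i|\le2\sqrt\ell$, and all distances exceed $2k^\kappa\sigma$.
\item Every ball $B(p,2)$ contains $\lesssim m(p)+1$ means. Every spherical shell of radius at most $\ell$ and thickness $6w$ contains $\lesssim1$ means.
\item For $1\le r\le\ell$, there are $\lesssim N(r)$ distances within $2w$ of $r$.
\item There are $\lesssim m^2$ distances in $J$, and at most $\eps m^2$ of them are crowded.
\item If $m(p)\ge k^\kappa$, then $\nu_{X,p}$ has mass $1+O(\eps)$. Moreover, for all $t>0$ and all polynomials $Q\ne0$ of degree at most two,
\[
\nu_{X,p}\big\{|Q|\le t\max\nolimits_{B(p,1)}|Q|\big\}\le C\sqrt t+\eps.
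\]
\item No rigid motion carries more than $C_1$ means each to within $\sigma$ of a different mean.
\item Let $L=C_0^2+C_0(C_1+d+1)$. For any $a_1,\dots,a_L,b_1,\dots,b_L\in B(0,\ell)$, the edges $ij$ for which $d_{ij}$ lies in $J$ and within $\sigma$ of some $|a_s-b_t|$ cover at most $C_0L$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a union bound, as $k^2(k^\kappa\sigma)^d\to0$. Parts (b) and (e) follow from \eqref{bern} on a net of slightly enlarged balls, shells and sublevel sets. For a shell, the expected count is $O(kw)=o(1)$ by \eqref{sphere}. For (e), the expected measure is $\chi(y-p)\,dy$, and we use the Remez inequality of \cite{BG}: the part of a unit ball where $|Q|\le t\max|Q|$ has volume at most $C\sqrt t$. Both (b) and (e) fail with negligible probability.

For (c) we use decoupling (compare \cite{dlPG}). Color the indices at random with $s\le3$ colors. A sum over $s$-tuples of distinct indices is $s^s$ times the average, over colorings, of the same sum over the product $I_1\times\dots\times I_s$ of the color classes. Suppose that each restricted sum is always at most $k^C$ in modulus, and exceeds a given bound $U\ge k^{-C}$ with uniformly negligible probability. By Markov's inequality, the full sum then exceeds $2s^sU$ with negligible probability. So we may let the indices range over fixed disjoint sets.

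Fix $r$ and let $\pi(y)=\PP(|\,|Z-y|-r|\le3w)$. Then $k\pi\le1$ and $k^2\,\EE\pi(\mu_1)\lesssim N(r)$, so \eqref{bern} gives $\sum_{i\in I_1}k\pi(\mu_i)\lesssim N(r)$. Condition on the means indexed by $I_1$. The number of $(i,j)\in I_1\times I_2$ with $|d_{ij}-r|\le3w$ is then a sum over $j$ of independent terms. Here $S\lesssim N(r)$, and $A\lesssim1$ by the shell bound. Now \eqref{bern} and a net give (c).

The expected number of distances in $J$ is $\lesssim k^2e^{-R^2}=m^2$. Given one of them, the expected number of others within $2w$ is $\lesssim m^2\sigma+k\sigma$, where the second term counts edges with a common endpoint. This gives (d), by \eqref{param} and Markov's inequality.

For (f), suppose that a motion carries $3t$ means near different means. By (a) the targets are distinct, so there are $t$ disjoint pairs consisting of a mean and its target. The motion agrees to within $\sigma$ on $B(0,\ell)$ with one of $k^C$ fixed motions. The probability of all this is $O(k^C(k^2\sigma^d)^t)$, which tends to $0$ for a large constant $t$.

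For (g), move the $2L$ points to a $\sigma$-net. There are at most $k^{4\alpha dL}$ choices. For each choice, the relevant $d_{ij}$ lie in a fixed set $J'\subset J$ of length at most $6L^2\sigma$. Take $C_0$ even. If the edges cover more than $C_0L$ vertices, they contain a forest with $C_0L/2$ edges. In the expected number of copies of a given forest, the first edge of each tree contributes a factor $k^2\PP(d_{12}\in J')\lesssim m^2\sigma$. Each further edge contributes $O(k\sigma)$, by \eqref{sphere}. For large $k$ all these factors are at most $k^{-3\kappa}$. It is therefore enough that $3\kappa C_0/2>4\alpha d$, a condition that does not involve $L$.
\end{proof}

\begin{lemma}\label{lem:focus}
Call $(p,x)$ \emph{admissible} if
\[
|p|^2\le R^2+\kappa\ell,\qquad 2\le|x-p|\le3\sqrt\ell,\qquad |p|^2/2\le|x-p|^2/4+2\kappa\ell .
\]
With probability tending to $1$, the pair $(X,D)$ has the following properties.
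\begin{enumerate}[\upshape(i)]
\item For every admissible $(p,x)$, the quantity $T=\int G(|x-a|)\,d\nu_{X,p}(a)$ satisfies
\[
\frac c\ell\,u_X(x)-\eps\le1-T\le C\,u_X(x)+\eps .
\]
\item For every typical configuration $Y$,
\[
\iint(G-F_X)(|a-b|)\,d\nu_{Y,-p_0}(a)\,d\nu_{Y,p_0}(b)=O(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $X$, an observation has the law of $|\mu_i-\mu_j+\sqrt2\sigma Z|$ with $i,j$ uniform. For $v\ne0$ we have $0\le|v+z|-|v|-\langle z,v\rangle/|v|\le|z|^2/(2|v|)$. Pairs with $|d_{ij}-r|>2w$, and those with $i=j$, contribute negligibly to $\EE[G(r)\mid X]$ when $r\ge1$. So for typical $X$ and $1\le r\le\ell$, part (c) gives
\begin{equation}\label{mean}
\EE[G(r)\mid X]-F_X(r)\lesssim\sigma N(r)\le\eps .
\end{equation}

We begin with (ii). Let $h_Y(t)=\iint\psi((t-|a-b|)/\sigma)\,d\nu_{Y,-p_0}\,d\nu_{Y,p_0}$, so that the integral of $G$ equals $\sum_sh_Y(D_s)/(2q)$. By (c) for $Y$, we have $h_Y\lesssim m^{-2}$, and $h_Y$ is negligible at distance more than $5/2$ from $2R$. Given a typical $X$, part (d) shows that \eqref{bern} applies with $A\lesssim1/(qm^2)$ and $S\lesssim1$.

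Each $h_Y$ depends on $\lesssim m$ points of two unit balls, with Lipschitz constant $k^C$. So the family of all $h_Y$ has a $k^{-3}$-net, in the supremum norm, whose cardinality has logarithm $\lesssim m$. With a suitable $\tau\lesssim m$, all the deviations are simultaneously $\lesssim(qm)^{-1/2}$. Together with \eqref{mean}, this proves (ii).

For (i), both $T$ and $u_X$ are $k^C$-Lipschitz in $(p,x)$. It is thus enough to treat a fixed admissible pair, with negligible probability of failure on the event that $X$ is typical. Write $M=m(p)$ and $N=N(|x-p|)$, and let $\omega_h$ be the mass of $\mu_h$ under $\nu_{X,p}$. Admissibility and \eqref{param} give
\[
N/M\le N/(qM)\le2k^{-2\kappa}.
\]
Given $X$, the quantity $T$ is a sum of $n$ independent terms. Here $A\lesssim1/(qM)$ by the shell bound, and $S\lesssim N$ by (c) and (e). By \eqref{bern} and \eqref{mean},
\begin{equation}\label{triple}
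T=\sum_h\omega_h\sum_{i<j}\Psi\Big(\frac{d_{ij}-|x-\mu_h|}\sigma\Big)+O(\eps).
\end{equation}
We divide the terms into three groups.

\medskip\noindent\emph{Edges that do not contain $h$.}
Let $\phi$ be $f$ or $\chi(\cdot-p)$. The integral of $\phi$ over the sphere of radius $t\le2\ell$ about any point $y$ is Lipschitz in $t$, with constant $\lesssim1$. Since $\int\Psi=0$,
\begin{equation}\label{cancel}
\int\phi(z)\,\Psi\Big(\frac{|z-y|-r}\sigma\Big)dz\lesssim\sigma^2\qquad(1/2\le r\le\ell).
\end{equation}
Decouple so that $i\in I_1$, $j\in I_2$, $h\in I_3$, and put $H(r)=\sum_{I_1\times I_2}\Psi((d_{ij}-r)/\sigma)$. Condition on the means indexed by $I_1$. As in the proof of (c), $H(r)$ is a sum of independent terms with $A\lesssim1$ and $S\lesssim N(r)$. Its mean is $\lesssim k^2\sigma^2$ by \eqref{cancel}. Hence $H(r)\lesssim\sqrt{N(r)}$ for all $r\in[1,\ell]$.

Now condition also on the means indexed by $I_2$. The sum $\sum_{h\in I_3}\omega_hH(|x-\mu_h|)$ has independent terms, with $A\lesssim\sqrt N/M$ and $S\lesssim\sqrt N$. Its mean is $\lesssim k^2\sigma^2$, by \eqref{cancel} with $y=x$ and $r=d_{ij}$; distances outside $[1/2,\ell]$ contribute negligibly. So this group contributes $\lesssim\sqrt{N/M}+k^2\sigma^2$, which is $O(\eps)$.

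\medskip\noindent\emph{Edges $\{h,i\}$ with $|\mu_i-x|>k^\kappa\sigma$.}
If $\Pi$ is the hyperplane bisecting $x$ and $y$, then
\begin{equation}\label{bisect}
\big|\,|y-a|-|x-a|\,\big|=\frac{2|x-y|\dist(a,\Pi)}{|y-a|+|x-a|}.
\end{equation}
For $|y-x|>k^\kappa\sigma$, let $\pi(y)$ be the integral of $\chi(a-p)$ over those $a$ for which \eqref{bisect} is at most $w$. Put $\pi(y)=0$ for other $y$. Then $\pi\lesssim k^{-\kappa}$ by \eqref{bisect}, and $\EE\pi(\mu_1)\le Cw$ by \eqref{sphere}. Decouple so that $i\in I_1$ and $h\in I_2$. By \eqref{bern}, $\sum_{I_1}\pi(\mu_i)\le\eps$.

Up to a negligible error, $|\Psi|$ is at most the indicator of $[-\ell,\ell]$. Given the means indexed by $I_1$, the sum over $h$ therefore has $S\le\eps$, and $A\lesssim1/M$ by the shell bound. This group also contributes $O(\eps)$.

\medskip\noindent\emph{The remaining edges.}
If no mean lies within $k^\kappa\sigma$ of $x$, then $T=O(\eps)$ and $u_X(x)=1$, as required. Otherwise, by (a), exactly one mean $\mu_i$ does, and $\omega_i=0$. Then \eqref{triple} becomes
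\[
1-T=\int\big(1-\Psi(t_a)\big)\,d\nu_{X,p}(a)+O(\eps),\qquad t_a=\frac{|\mu_i-a|-|x-a|}\sigma .
\]
We always have $|t_a|\le|x-\mu_i|/\sigma$. By \eqref{bisect} and (e), we have $|t_a|\ge c|x-\mu_i|/(\sigma\sqrt\ell)$ on a set of mass at least $1/2$. Now (i) follows from \eqref{peak}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $K\ge2$, and let $\cA,\cB\subset B(0,K)$ be finite sets. Assume that $d+1$ points of $\cB$ span a simplex of volume at least $1/K$. Assume also that $\cA$ lies in a ball $B(p,1)$, and that $\max_\cA|Q|\ge K^{-1}\max_{B(p,1)}|Q|$ for every polynomial $Q$ of degree at most two. Suppose that points $a',b'\in B(0,K)$ are assigned to all $a\in\cA$, $b\in\cB$, with
\[
\big|\,|a-b|-|a'-b'|\,\big|\le\eta .
\]
Then some $g\in E(d)$ satisfies $|ga-a'|\le K^C\eta$ and $|gb-b'|\le K^C\eta$ for all $a,b$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is below a large fixed power of $1/K$, since otherwise the identity will do. Write $\approx$ for equality up to $K^C\eta$. Let $b_0,\dots,b_d$ span the simplex, and translate so that $b_0=b_0'=0$. Then $|a|^2\approx|a'|^2$, and so
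\begin{equation}\label{polar}
\langle a,b\rangle-|b|^2/2\approx\langle a',b'\rangle-|b'|^2/2 .
\end{equation}
Let $U,U'$ be the matrices with rows $b_j$ and $b_j'$, $1\le j\le d$. Then $\|U^{-1}\|\le K^C$, and $U'a'\approx Ua+v$ for a fixed vector $v$.

For a unit vector $y$, the affine function $\langle y,Ua+v\rangle$ has gradient of length at least $K^{-C}$. It therefore has modulus at least $K^{-C}$ somewhere on $\cA$, which forces $|U'^Ty|\ge K^{-C}$. So $\|U'^{-1}\|\le K^C$, and $a'\approx Pa+z$ with $P=U'^{-1}U$ and $z=U'^{-1}v$.

The polynomial $|Pa+z|^2-|a|^2$ is $\approx0$ on $\cA$, so all its coefficients are $\approx0$. Hence $P\approx O$ for an orthogonal matrix $O$, and $z\approx0$. Thus $a'\approx Oa$. Finally, by \eqref{polar}, an affine function with gradient $b-O^Tb'$ is $\approx0$ on $\cA$. This gives $b'\approx Ob$.
\end{proof}

\section{The Case of Narrow Gaussians and Few Distances}

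\begin{theorem}\label{thm:lower}
Let $\alpha>1$ and $0<\beta<\max(1,3-\alpha)$. Then the shape of $\rho_X$ is hidden when $n=\lceil k^\beta\rceil$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fano} below, it is enough to show that the mutual information $\mathrm I(X;D)$ is $o(k)$. Write $r_X=k^{-2}\sum_{i,j}\phi_{ij}$, where $\phi_{ij}$ is the density of $|\mu_i-\mu_j+\sqrt2\sigma Z|$ given $X$, and let $\bar r=\EE r_X$.

The terms with $i=j$ are deterministic, and terms with disjoint index pairs are independent. For $i\ne j$ we have $\EE\phi_{ij}\le2\bar r$, while \eqref{sphere} gives $\phi_{ij}\le C/\sigma$ and $\EE[\phi_{ij}\mid\mu_i]\le C$. Therefore, pointwise,
\[
\operatorname{Var}r_X\le\lambda\bar r,\qquad\lambda=C\Big(\frac1k+\frac1{k^2\sigma}\Big)\le Ck^{\alpha-2}.
\]
By Jensen's inequality,
\[
\mathrm I(X;D_1)=\int\EE\Big[r_X\log\frac{r_X}{\bar r}\Big]\le\int\bar r\log\Big(1+\frac\lambda{\bar r}\Big).
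\]
The part of the last integral over $[0,\ell]$ is at most $\log(1+\lambda\ell)$, again by Jensen's inequality. The rest is at most $\int_\ell^\infty\sqrt{\lambda\bar r}$, which is negligible. As the $D_s$ are independent given $X$,
\[
\mathrm I(X;D)\le n\,\mathrm I(X;D_1)\le Cn\ell\min(1,k^{\alpha-2})=o(k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fano}
Let $\alpha>1/d$. If $\hat\rho$ is a random density with $\mathrm I(X;\hat\rho)=O(k)$, then $\delta(\rho_X,\hat\rho)\to1$ in probability.
\end{lemma}

\begin{proof}
Fix $\eta>0$. For a fixed density $\bar\rho$, let $\Omega(\bar\rho)$ be the event that all $|\mu_i|\le\ell$ and $\delta(\rho_X,\bar\rho)<1-\eta$. On this event, some $g$ has $\int\min(\rho_{gX},\bar\rho)>\eta$. The ball $B(g(0),2\ell)$ then has $\bar\rho$-mass at least $\eta/2$. This confines $g(0)$ to at most $2/\eta$ balls of radius $4\ell$, which depend only on $\bar\rho$. After replacing $\eta$ by $\eta/2$, we may therefore take $g$ from a fixed set of $k^C$ motions.

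For a fixed $g$, put $U_i=\min\big(1,k\int_{B(g\mu_i,w)}\bar\rho\big)$. Then
\[
\int\min(\rho_{gX},\bar\rho)\le o(1)+\frac1k\sum_iU_i .
\]
The $U_i$ are independent, and $\EE U_i\le Ckw^d\le k^{-c}$. By the Chernoff bound, $\sum U_i\ge\eta k/3$ has probability at most $(3ek^{-c}/\eta)^{\eta k/3}$. So $\PP(\Omega(\bar\rho))\le e^{-c\eta k\ell}$, uniformly in $\bar\rho$.

Now compare the joint law of $(X,\hat\rho)$ with the product of its marginals. The data processing inequality gives
\[
\PP(\Omega(\hat\rho))\le\frac{\mathrm I(X;\hat\rho)+\log2}{c\eta k\ell}\to0.\qedhere
\]
\end{proof}

\section{The Case of Wide Gaussians}

\begin{theorem}\label{thm:wide}
Let $1/d<\alpha<1$, $\gamma>0$ and $n=\lceil\exp(k^\gamma)\rceil$. The shape of $\rho_X$ is hidden if $\gamma<\min\big(\tfrac23(1-\alpha),\tfrac12\big)$, and it is recoverable if $\gamma>\min\big(2(1-\alpha),1\big)$.
\end{theorem}

\begin{proof}
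In both parts we may ignore the event that some $|\mu_i|>\ell$.

For the first assertion we use local moment matching, as in the entropy bounds of \cite{GvdV}. Choose $\gamma'$ strictly between $\gamma$ and the stated bound, and let $M=\lceil k^{\gamma'}\rceil$. Let $P_t$ be the law of $|te_1+\sqrt2\sigma Z|$, where $e_1$ is a unit vector. The $s$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{s!}$, so $\|\partial_t^sP_t\|_1\le\sqrt{s!}\,(\sqrt2\sigma)^{-s}$.

Cover $[0,2\ell]$ by disjoint intervals of length $2h=\sigma\sqrt M$. On each, expand $P_t$ about the midpoint $t_0$ in powers of $(t-t_0)/h$, up to degree $M-1$. The coefficient of degree $s$ has $L^1$ norm at most $((M/8)^s/s!)^{1/2}\le e^{M/16}$. The remainder has norm at most $(e/8)^{M/2}\le e^{-M/2}$.

For each interval and each $s<M$, form $k^{-2}\sum((d_{ij}-t_0)/h)^s$, the sum being over the distances in that interval. Let $W$ be the list of these numbers, rounded to multiples of $e^{-M}$. Then $W$ determines $r_X$ up to $Ce^{-M/2}$ in $L^1$. Since $ne^{-M/2}\to0$, the observations can be simulated from $W$ with total variation error $o(1)$. The entropy of $W$ is at most
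\[
CM^2\Big(1+\frac{\ell}{\sigma\sqrt M}\Big)=o(k),
\]
so Lemma \ref{lem:fano} shows that the shape is hidden.

For the second assertion we simulate observations of smaller width $\sigma'=k^{-\alpha'}$, where $\alpha'>1$ is close to $1$. Multiply the $D_s$ by independent uniform unit vectors. The resulting vectors have characteristic function $\Phi(\xi)e^{-\sigma^2|\xi|^2}$, where $\Phi$ is the characteristic function of the rotational average of $k^{-2}\sum_{i,j}\delta_{\mu_i-\mu_j}$. Let $\Phi_n$ be their empirical characteristic function times $e^{\sigma^2|\xi|^2}$, and put $\Xi=\ell/\sigma'$. We claim that $\Phi$ can be estimated on $B(0,\Xi)$ with negligible mean square error.

If $\gamma>2(1-\alpha)$, take $2(\alpha'-\alpha)<\gamma$. Then $\Phi_n$ is unbiased, and its variance is at most $e^{2\sigma^2\Xi^2}/n$, which is negligible. If $\gamma>1$, take $\alpha'<\gamma'<\gamma$, and use the Taylor polynomial of $\Phi_n$ of degree $M-1$, where $M=\lceil k^{\gamma'}\rceil$. Its bias is at most $(2\ell\Xi)^M/M!$. By Cauchy's formula on the circle $\{z\xi/|\xi|:|z|=1\}$, its standard deviation is at most $CM\Xi^Me^{2\ell}/\sqrt n$. Both are negligible, which proves the claim.

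Multiply the estimate by $e^{-\sigma'^2|\xi|^2}$, extend it by zero outside $B(0,\Xi)$, and invert the Fourier transform. By Plancherel's theorem, this estimates the density of the corresponding vectors at width $\sigma'$ with negligible $L^2$ error. That density has negligible mass outside $B(0,3\ell)$. So the normalized positive part of the estimate on this ball has negligible $L^1$ error. We can therefore simulate $k^2$ distances at width $\sigma'$, with total variation error $o(1)$.

Theorem \ref{thm:upper} now recovers the mixture of width $\sigma'$. Convolving it with a Gaussian of covariance $(\sigma^2-\sigma'^2)I$ does not increase the error, and gives an estimate of $\rho_X$.
\end{proof}

\begin{rmk}
The Taylor polynomial of $\Phi$ used above depends only on the first $M$ power sums of the squared distances of $X$. These are the power sums of \cite{BKW}. Reading off every distance by Newton's identities takes $\binom k2$ of them, whereas the proof shows that $k^{1+o(1)}$ suffice to recover the shape in our sense.
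\end{rmk}

\begin{rmk}
Theorems \ref{thm:upper} and \ref{thm:lower} match, but the two exponents in Theorem \ref{thm:wide} do not. We expect the larger one to be correct and have not proved this. Our results count observations only, and we make no claim about the time needed to sample from the posterior.
\end{rmk}

\end{document}
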